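# Complete Refutation Schemata and Cut-Elimination for One-Parameter Propositional Proof Schemata

Claude

*Autonomous unpublished manuscript*

## Abstract

A propositional proof schema describes a sequence of sequent proofs by recursion on one parameter $n$, with atoms indexed by linear expressions $\alpha n+\beta$. Condoluci showed that the characteristic term schema of such a proof can be refuted in two steps. The first step, a saturation by weakening, is not given by recursive equations, and no schema for the resulting normal forms was obtained.

We close both gaps by allowing mutual recursion in the output. Every such characteristic term schema has a resolution refutation schema with clause variables and linear indices, using neither saturation nor a weakening rule. Every such proof schema can be transformed into a cut-free proof schema whose $N$-th instance has $O(N)$ distinct subproofs. Both constructions are effective. They rest on the fact that a proof schema stays correct when atoms reached with different slopes are made distinct, apart from an initial segment. Within these languages, neither result holds without mutual recursion, and the first fails without clause variables.

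# Introduction

This paper gives a complete method of refutation and of cut-elimination for the propositional proof schemata of Condoluci [Con16]. We first recall the problem and what is known about it, and then state our results.

A **propositional schema** is a formula which depends on a parameter $n$ and may contain recursively defined symbols. For instance, the equations

$$\mathbf W(0)\equiv P(0),\qquad \mathbf W(n+1)\equiv \mathbf W(n)\vee P(n+1)$$

make $\mathbf W(2n)$ stand for $P(0)\vee\dots\vee P(2n)$. A **proof schema** $\varphi$ describes proofs $\varphi{\downarrow}0,\varphi{\downarrow}1,\dots$ in the same manner, with recursion in place of an induction rule. The cuts of each instance can be removed separately. The problem is to describe all the results by one schema.

The method **Ceres** [BL00] reduces cut-elimination to the refutation of a characteristic clause set. It was extended to first-order schemata in [DLRW13, LPW17], where the clause sets are given by a characteristic term schema $\Theta(\varphi)$. Stronger recursion mechanisms for refutations and proofs appear in [CLL21, LLM26]. We know of no theorem in these works which guarantees a refutation schema for every input.

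For the propositional case, the main theorem of [Con16] (Theorem 8 there) provides such a guarantee, with a modified notion of refutation. The characteristic clauses are first weakened to the *top clause set*, which contains all sign patterns on the atoms. That set is then refuted by a fixed schema. The schema does not specify which characteristic clause belongs at which leaf. Moreover, its $N$-th instance has at least $2^N$ distinct leaves whenever the number of atoms is unbounded. Cerna and Lettmann [CL17] carry the analysis by top clause sets over to first-order schemata, without obtaining cut-free schemata.

The closest other results concern **regular schemata**, whose indices can be taken to be $0$, $n$ and $n+1$. These have a terminating tableau procedure, to which the larger bound-linear class can be reduced [ACP11]. For regular schemata in conjunctive normal form, Aravantinos and Peltier [AP11] extract rewrite systems describing resolution refutations. Characteristic term schemata are in general neither regular nor in conjunctive normal form, and with arbitrary linear indices satisfiability is undecidable [ACP11].

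Our starting point is that *provable* schemata escape this difficulty. A proof schema cannot exploit the coincidences between the atoms of $\mathbf W(n)$ and those of $\mathbf W(2n)$, except on a fixed initial segment. Once the other coincidences are removed, finite-state methods apply.

**Main Theorem.** *Let $\varphi$ be a propositional proof schema with one parameter and linear indices, possibly using mutual recursion between proof symbols. One can compute:*

1. *a resolution refutation schema for $\Theta(\varphi)$ with mutual recursion, clause variables and linear indices, whose $N$-th instance has depth $O(N)$ and has characteristic clauses at all its leaves;*
2. *a cut-free proof schema with mutual recursion and with the same end-sequent as $\varphi$, whose $N$-th instance has $O(N)$ distinct subproofs.*

*Even for inputs without mutual recursion, (1) fails if clause variables or mutual recursion are removed from the output language. Likewise (2) fails without mutual recursion, even if atomic cuts are permitted.*

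Resolution is that of [Con16], where the pivot need not occur in the premises. The number of distinct subdeductions in (1) is polynomial in $N$ and in the number of characteristic clauses, counted with repetitions. Mutual recursion in (1) can also be exchanged for integer arguments with values $0$ and $1$, together with one clause symbol taking a clause argument. Thus a primitive recursive calculus suffices for these proof schemata, contrary to the expectation in [Con16, Chapter 7].

The paper is organized as follows:

- Chapter 1 fixes the propositional notions, and Chapter 2 their schematic versions;
- Chapter 3 introduces generic instances, which separate atoms according to slope;
- Chapter 4 proves the negative results;
- Chapter 5 constructs the refutation schemata and the cut-free schemata;
- Chapter 6 gives examples, and Chapter 7 concludes.

# 1 Preliminaries

This chapter recalls sequent calculus, resolution and characteristic terms, in the form used in [Con16].

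## 1.1 Sequent Calculus and Resolution

Atoms have the form $P(i)$ with $i\in\mathbb N$. Proofs are in propositional **LK**, with connectives $\neg,\wedge,\vee,\supset$, atomic axioms $A\vdash A$, weakening, contraction, exchange and cut.

A *literal* is $\vdash A$ or $A\vdash$, for an atom $A$. A *clause* is a finite set of literals, written as a sequent. We write $C\circ D$ for the union of two clauses, and put $\mathcal C\times\mathcal D=\{C\circ D\mid C\in\mathcal C,\ D\in\mathcal D\}$.

**Definition 1** (Resolution). A clause of $\mathcal C$ is a deduction from $\mathcal C$ and is its own end-clause. If $\gamma_1,\gamma_2$ are deductions with end-clauses $C_1,C_2$, and $A$ is an atom, then $\mathrm r(\gamma_1,\gamma_2;A)$ is a deduction with *pivot* $A$ and end-clause
$$(C_1\setminus\{\vdash A\})\circ(C_2\setminus\{A\vdash\}).$$
A *refutation* is a deduction whose end-clause is the empty clause $\vdash$.

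These are Definitions 23–25 of [Con16], with clauses read as sets. A branch starting at the root *collects* $\vdash A$ when it enters $\gamma_1$, and $A\vdash$ when it enters $\gamma_2$. It *follows* an interpretation if all the literals it collects are false in that interpretation.

For a finite set $\mathcal D$ of atoms, the top clause set $\mathrm{CL}^t(\mathcal D)$ consists of the clauses with exactly one literal on each atom of $\mathcal D$, and no other literals. We write
$$\mathop{\mathrm{Res}}_{D\in \mathrm{CL}^t(\mathcal D)}\gamma_D$$
for the complete binary tree of resolution steps on the atoms of $\mathcal D$, in a fixed order, with $\gamma_D$ at the end of the branch that collects $D$.

**Lemma 1.**

1. In a refutation, every literal of a leaf is collected by the branch leading to that leaf.
2. If the end-clause of each $\gamma_D$ is contained in $K\circ D$, then that of $\mathrm{Res}_D\,\gamma_D$ is contained in $K$. This remains true if some of the pivots are identified with each other.

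*Proof.* A step removes from each premise exactly the literal collected on entering that premise. Both claims follow by induction on the depth. □

## 1.2 Characteristic Terms

*Clause set terms* are built from expressions $[C]$ by $\oplus$ and $\otimes$. Their meaning is given by
$$|[C]|=\{C\},\qquad |t\oplus u|=|t|\cup|u|,\qquad |t\otimes u|=|t|\times|u|.$$
An interpretation *falsifies* $t$ if it falsifies some clause of $|t|$. The number $\mu(t)$ of clauses counted with repetitions is $1$ for $[C]$, additive for $\oplus$, and multiplicative for $\otimes$.

**Definition 2** (Characteristic term). Let $\Omega$ be a set of formula occurrences in the end-sequent of a proof $\pi$. An occurrence is *tracked* if it is an ancestor of a cut formula or of a member of $\Omega$. The term $\Theta^\Omega(\pi)$ is computed from the axioms downwards:

- an axiom gives $[C]$, where $C$ is its tracked part;
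- a unary inference leaves the term unchanged;
- a binary inference joins the two terms by $\oplus$ if its auxiliary formulas are tracked, and by $\otimes$ otherwise.

We put $\Theta(\pi)=\Theta^\varnothing(\pi)$.

**Proposition 1** ([BL00]; [Con16, Proposition 1]). For every proof $\pi$, the set $|\Theta(\pi)|$ is unsatisfiable.

# 2 Schemata

We now describe the schematic languages. They differ from those of [Con16] in one respect: mutual recursion, used there for clause set terms, is also allowed for proofs and deductions.

## 2.1 Recursive Definitions

An *arithmetic expression* is $\alpha n+\beta$ with $\alpha,\beta\in\mathbb N$. We call $\alpha$ its *slope* and $\beta$ its *offset*. An *atom schema* is $P(a)$, where $a$ is an arithmetic expression.

**Definition 3** (Blocks). Defined symbols are introduced in a finite sequence of finite *blocks*. Each symbol $\mathbf Z$ has equations
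$$\mathbf Z(0)\equiv Z_{\rm base},\qquad \mathbf Z(n+1)\equiv Z_{\rm rec}.$$
The base case contains neither $n$ nor defined symbols. The step case may call symbols of the same block with argument $n$, and symbols of earlier blocks with any arithmetic expression as argument. A schema is *simple* if each of its blocks has one symbol.

The instance $E{\downarrow}k$ of a schema $E$ is obtained by substituting $k$ for $n$ and evaluating all calls. To *unfold* a call means to replace $\mathbf Z(0)$ by $Z_{\rm base}$, or $\mathbf Z(\alpha n+\beta+1)$ by $Z_{\rm rec}[n\mapsto\alpha n+\beta]$.

## 2.2 Formulas, Proofs and Deductions

*Formula schemata* are built by the connectives from atom schemata and calls of formula symbols. As in [Con16], formula symbols are defined one at a time. *Term schemata* are clause set terms over atom schemata, with calls of term symbols.

**Definition 4** (Proof schema). A proof schema is an **LK**-derivation of sequents of formula schemata, with two additions. The rule *def* folds or unfolds formulas of a sequent which are calls. Also, a leaf may be a call $\boldsymbol\psi(a)$ of a proof symbol. Each proof symbol has an end-sequent $S_\psi$, and the call proves $S_\psi[n\mapsto a]$. The base case must prove $S_\psi{\downarrow}0$, and the step case must prove $S_\psi[n\mapsto n+1]$. Evaluation omits the *def* inferences.

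The proof schemata of [Con16, Definition 55] are the simple ones.

The *characteristic term schema* $\Theta(\varphi)$ is computed by Definition 2, with *def* treated as a unary inference. A leaf $\boldsymbol\psi(a)$ whose tracked occurrences are $\Omega$ gives a call $\mathbf T_{\psi,\Omega}(a)$, where
$$\mathbf T_{\psi,\Omega}(0)\equiv\Theta^\Omega(\psi_{\rm base}),\qquad \mathbf T_{\psi,\Omega}(n+1)\equiv\Theta^\Omega(\psi_{\rm rec}).$$

**Definition 5** (Resolution schema). *Clause schemata* are built by $\circ$ from clauses of atom schemata, clause variables, and calls $\mathbf C(a)$ of clause symbols, which are defined one at a time. *Resolution schemata* are built by $\mathrm r(\cdot,\cdot\,;A)$, with $A$ an atom schema, from clause schemata and calls $\boldsymbol\rho(a;C_1,\dots,C_m)$. The equations
$$\boldsymbol\rho(0;\vec X)\equiv\rho_{\rm base},\qquad \boldsymbol\rho(n+1;\vec X)\equiv\rho_{\rm rec}$$
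obey Definition 3, except that both sides may use the clause variables $\vec X$, and the base case may call earlier symbols.

A *refutation schema* for $\Theta$ is a resolution schema $\rho$ without free clause variables such that $\rho{\downarrow}N$ is a refutation from $|\Theta{\downarrow}N|$ for every $N$.

The simple resolution schemata are those of [Con16, Definitions 73 and 74]. Throughout, constants in $O$-notation depend on the schema.

**Lemma 2.** The $N$-th instance of a proof schema has $O(N)$ distinct subproofs. The $N$-th instance of a resolution schema without clause variables has $O(N)$ distinct subdeductions.

*Proof.* Arguments decrease within a block. They undergo one of finitely many linear maps on passing to an earlier block. Hence all arguments are $O(N)$, and there are $O(N)$ distinct calls. Each call accounts for boundedly many nodes. □

# 3 Generic Instances

In this chapter we evaluate schemata so that each atom records the slope with which it was reached. We show that proofs survive this evaluation. We then show that it allows atoms to be forgotten after boundedly many recursion steps.

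## 3.1 Separating the Slopes

Fix a *threshold* $h\ge1$. We use *labelled atoms* $P^t(i)$ with $t,i\in\mathbb N$. If $t=0$ or $i<h$, we identify $P^t(i)$ with the unlabelled atom $P(i)$. There are no other identifications.

**Definition 6** (Generic instance). Let $E$ be a formula, sequent, term or proof schema, and let $s,k\in\mathbb N$. We obtain $E{\Downarrow}(s,k)$ by the replacements
$$P(\alpha n+\beta)\ \mapsto\ P^{s\alpha}(\alpha k+\beta),\qquad \mathbf Z(\alpha n+\beta)\ \mapsto\ \mathbf Z\langle s\alpha,\alpha k+\beta\rangle,$$
where
$$\mathbf Z\langle t,0\rangle=Z_{\rm base},\qquad \mathbf Z\langle t,j+1\rangle=Z_{\rm rec}{\Downarrow}(t,j).$$
Inferences *def* are omitted. The $k$-th *generic instance* is $E{\Downarrow}k=E{\Downarrow}(1,k)$.

Erasing the labels of $E{\Downarrow}(s,k)$ gives $E{\downarrow}k$.

**Lemma 3.** Let $E$ be a formula, sequent or term schema.

1. $E[n\mapsto\alpha n+\beta]{\Downarrow}(s,k)=E{\Downarrow}(s\alpha,\alpha k+\beta)$.
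2. Unfolding a call in $E$ does not change $E{\Downarrow}(s,k)$.

*Proof.* For (1), an atom or call with argument $\alpha'n+\beta'$ receives the label $s\alpha\alpha'$ and the index $\alpha'(\alpha k+\beta)+\beta'$ on both sides.

For (2), the call $\mathbf Z(\alpha n+\beta+1)$ evaluates to $Z_{\rm rec}{\Downarrow}(s\alpha,\alpha k+\beta)$. By (1), so does its unfolding. The call $\mathbf Z(0)$ evaluates to $Z_{\rm base}$. So does its unfolding, whose atoms have slope $0$. □

**Proposition 2** (Separation). Let $\varphi$ be a proof schema of $S$. Let $h\geq1$ exceed every index in $S_\psi{\downarrow}0$, for all proof symbols $\boldsymbol\psi$ of $\varphi$. Then, for every $k$, the sequent $S{\Downarrow}k$ is valid and the set $|\Theta(\varphi){\Downarrow}k|$ is unsatisfiable.

*Proof.* We claim that, for all $t,j$ and $\Omega$,
$$\boldsymbol\psi\langle t,j\rangle\text{ is a proof of }S_\psi{\Downarrow}(t,j),\qquad \Theta^\Omega(\boldsymbol\psi\langle t,j\rangle)=\mathbf T_{\psi,\Omega}\langle t,j\rangle .$$
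We use induction on the block of $\boldsymbol\psi$, and then on $j$.

For $j=0$, all indices of $S_\psi{\Downarrow}(t,0)$ are below $h$. This sequent is therefore $S_\psi{\downarrow}0$, which is proved by $\psi_{\rm base}$. The second assertion holds by definition.

For $j+1$, apply ${\Downarrow}(t,j)$ to $\psi_{\rm rec}$. Equal formula schemata are sent to equal formulas, so axioms and **LK**-inferences stay correct. By Lemma 3(2), the premise and conclusion of a *def* inference become equal.

A call $\boldsymbol\chi(\alpha n+\beta)$ becomes, by the induction hypothesis, a proof of $S_\chi{\Downarrow}(t\alpha,\alpha j+\beta)$. By Lemma 3(1), this is the sequent required at that leaf. The same lemma shows that the end-sequent is $S_\psi{\Downarrow}(t,j+1)$. The ancestor relation is unchanged, so the assertion on characteristic terms follows from the induction hypothesis at the calls.

The same argument, applied to $\varphi$ itself, shows that $\varphi{\Downarrow}k$ proves $S{\Downarrow}k$ and that $\Theta(\varphi{\Downarrow}k)=\Theta(\varphi){\Downarrow}k$. Now use the soundness of **LK** and Proposition 1. □

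## 3.2 Frames

Let $E$ be a formula, sequent or term schema. A *gate* is a call $\mathbf Z(\alpha n)$ with $\alpha\geq1$. Gates are exactly the calls that cannot be unfolded. Repeated unfolding terminates, by induction on the block and then on the offset. We write $\mathrm{nf}(E)$ for the result, and put $E^+=\mathrm{nf}(E[n\mapsto n+1])$. By Lemma 3,
$$\mathrm{nf}(E){\Downarrow}k=E{\Downarrow}k,\qquad E^+{\Downarrow}k=E{\Downarrow}(k+1).\tag{3.1}$$
The same equations hold for $\downarrow$.

**Definition 7** (Frame). A *frame* for $E$ consists of a finite set $\mathcal G$ of gates, a number $b\ge h$, and a set
$$\mathcal A=\{P(\alpha n+\beta)\mid (P,\alpha)\in\Pi,\ \beta<b\}$$
with $\Pi$ finite. We require that $\mathrm{nf}(E)$, and $g^+$ for every $g\in\mathcal G$, contain only gates of $\mathcal G$ and atoms of $\mathcal A$. An atom schema $P(\alpha n+\beta)$ is *old* if $\alpha\ge1$ and $\beta\ge b$.

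If $A\in\mathcal A$, then $A[n\mapsto n+1]$ is either in $\mathcal A$ or old.

**Lemma 4.** A frame can be computed from $E$ and $h$.

*Proof.* Start with the gates of $\mathrm{nf}(E)$, and close under passing from $g$ to the gates of $g^+$. The slope changes only on passing to an earlier block, where it is multiplied by a slope occurring in the definitions. Hence the closure $\mathcal G$ is finite. Choose $\Pi$ and $b$ to cover the finitely many atoms of $\mathrm{nf}(E)$ and of the $g^+$. □

**Lemma 5.** In a frame the following hold.

1. Let $A$ be old and $k\ge0$. Then $A{\Downarrow}k$ differs from $A'{\Downarrow}k$ for every atom schema $A'\ne A$. It does not occur in $g{\Downarrow}k$ for any $g\in\mathcal G$.
2. For $k\ge h$, distinct atom schemata have distinct $k$-th generic instances.

*Proof.* Let $A=P(\alpha n+\beta)$ with $\alpha\ge1$, and suppose that $\beta\ge b$ or $k\ge h$. Then $\alpha k+\beta\ge h$, so $A{\Downarrow}k$ retains its label. The label determines $\alpha$, and the index then determines $\beta$. Atoms of slope $0$ are unlabelled and are determined by their symbol and index. This proves (2) and the first part of (1).

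For the second part, we show that every atom $P^t(i)$ of $g{\Downarrow}k$ with $t\ge1$ and $i\ge h$ satisfies $i<tk+b$. For $k=0$ there is no such atom. By (3.1), $g{\Downarrow}(k+1)=g^+{\Downarrow}k$. Its atoms come from members of $\mathcal A$ and of $\mathcal G$ evaluated at $k$. By the definition of $\mathcal A$ and the induction hypothesis, they even satisfy $i<tk+b$. The $k$-th generic instance of an old atom violates this bound. □

# 4 Incompleteness of the Smaller Languages

Before giving the constructions, we show that the devices they use cannot simply be omitted.

## 4.1 A Two-State Characteristic Term

Define formula symbols by
$$\begin{aligned}
\mathbf D(0)&\equiv P_0(0), & \mathbf D(n+1)&\equiv \mathbf D(n)\vee(P_0(n)\vee P_1(n)),\\
\mathbf K(0)&\equiv P_0(0)\wedge\neg P_0(0),\quad & \mathbf K(n+1)&\equiv (P_0(n)\vee P_1(n))\vee L,
\end{aligned}$$
where $L=(A(n)\vee\mathbf K(n))\wedge(\neg A(n)\vee\mathbf K(n))$.

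We define a proof symbol $\boldsymbol\psi$ with end-sequent $\mathbf K(n)\vdash\mathbf D(n),\mathbf D(n)$. Its base case derives $\mathbf K(0)\vdash$ from one axiom and then weakens. Its step case is as follows, with weakenings left implicit.

1. From $A(n)\vdash A(n)$ and $\boldsymbol\psi(n)$, derive $A(n)\vee\mathbf K(n)\vdash\mathbf D(n),\mathbf D(n),A(n)$ by $\vee{:}l$.
2. Take $\boldsymbol\psi(n)$ again and exchange the two copies of $\mathbf D(n)$. From this and $\neg A(n),A(n)\vdash$, derive $A(n),\neg A(n)\vee\mathbf K(n)\vdash\mathbf D(n),\mathbf D(n)$ by $\vee{:}l$.
3. Cut on $A(n)$. Contract the first copies of $\mathbf D(n)$ together, and the second copies together. Unary inferences give $L\vdash\mathbf D(n+1),\mathbf D(n+1)$.
4. Derive $P_i(n)\vdash\mathbf D(n+1),\mathbf D(n+1)$ from an axiom. Its right side goes to the first copy for $i=0$, and to the second for $i=1$. Finish with two inferences $\vee{:}l$ and *def*.

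Let $\mathbf T_0$ and $\mathbf T_1$ be the characteristic terms when only the first, respectively only the second, copy is tracked. Up to factors $[\vdash]$,
$$\mathbf T_i(0)\equiv[\vdash],\qquad \mathbf T_i(n+1)\equiv[\vdash P_i(n)]\otimes\Big(\big([\vdash A(n)]\otimes\mathbf T_i(n)\big)\oplus\big([A(n)\vdash]\otimes\mathbf T_{1-i}(n)\big)\Big).$$

The sequent $\mathbf D(n)\vdash\mathbf D(n)$ has a cut-free recursive proof whose only binary inferences are $\vee{:}l$. Let $\varphi^*$ be the simple proof schema that cuts the first copy of $\mathbf D(n)$ in $\boldsymbol\psi(n)$ against this proof. For $N\ge1$,
$$|\Theta(\varphi^*){\downarrow}N|=\{C_a\mid a\in\{0,1\}^N\}\ \cup\ \{P_i(k)\vdash\ \mid i\in\{0,1\},\ k<N\}.$$
For each $k<N$, the clause $C_a$ has two literals:

- the literal $\vdash A(k)$ if $a_k=0$, and $A(k)\vdash$ if $a_k=1$;
- the literal $\vdash P_i(k)$, where $i=a_{k+1}+\dots+a_{N-1}\bmod 2$.

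Let $I_a$ give $A(k)$ the value $a_k$ for $k<N$, and make all other atoms false. The only characteristic clause falsified by $I_a$ is $C_a$.

## 4.2 Resolution Schemata

**Theorem 1.** $\Theta(\varphi^*)$ has no refutation schema without clause variables.

*Proof.* By Lemma 1(1), the branch following $I_a$ ends in $C_a$. So there are at least $2^N$ distinct leaves, contrary to Lemma 2. □

**Theorem 2.** $\Theta(\varphi^*)$ has no simple refutation schema, even with clause variables.

*Proof.* Suppose that $\rho$ is one. In this proof, "bounded" means bounded in terms of $\rho$ alone.

*Stages.* A branch of $\rho{\downarrow}N$ divides into *stages*. Each stage is a path through the initial expression or through the right side of one equation, ending in a call of a resolution symbol or in a leaf. A stage is *looping* if it ends in a call of its own symbol. A *pass* is a maximal sequence of looping stages, possibly empty, together with the following non-looping stage. Since $\rho$ is simple, the number of passes is bounded.

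A clause variable is *live* at a stage if it occurs in the leaf expression reached at that stage, or in the argument passed to a variable live at the next stage. The stage *contributes* the literals and the values of clause symbols written in those expressions. The leaf is the union of all contributions. Liveness and contribution at a stage depend only on the symbols, numerical arguments and paths from that stage on.

*Bounding the contributions.* Consider a clause symbol which calls itself. Its values increase with the argument. If their union is infinite, choose two literals in it with the same propositional symbol and side, and with indices $i<j$. Make the intervals $[i,j]$ disjoint for different clause symbols, and take $N$ beyond all of them.

Call $a$ *admissible* if $a_i=\dots=a_{j-1}=0$ and $a_j=1$ on each interval. Then $C_a$ never contains both literals of a chosen pair. For the symbol $A$ this holds because $a_i\ne a_j$. For $P_0$ and $P_1$ it holds because $a_{i+1}+\dots+a_j=1$. Other symbols do not occur in $C_a$.

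It follows that a value of a clause symbol contained in an admissible $C_a$ has bounded size. Indeed, for a symbol which calls itself, either the union of its values is finite or the argument is bounded. For any other symbol, use induction on the order of definition. Hence there is a constant $c$ such that each stage contributes at most $c$ literals, on every branch ending in an admissible $C_a$.

*Fixing the calls.* Choose an admissible $a$ for which the branch following $I_a$ has the lexicographically least sequence of pass lengths. Call this the main branch. Call $k<N$ *free* if it exceeds the chosen intervals and all offsets in $\rho$, and $A(k)$ is not a pivot in a non-looping stage of the main branch. Only boundedly many $k$ are not free.

For free $k$, let $a^k$ be $a$ with bit $k$ changed. It is admissible. We claim that the branch following $I_{a^k}$ calls the same symbols, with the same numerical arguments, as the main branch.

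Otherwise, consider the first stage after which they disagree. It must use the pivot $A(k)$, so it is looping on the main branch. It is then non-looping on the other branch, whose current pass is shorter. This contradicts the choice of $a$.

*Hybrid branches.* We can therefore form the branch $H(\tau,k)$ which follows $I_a$ before stage $\tau$, and $I_{a^k}$ from stage $\tau$ on. By Lemma 1(1), its leaf is $C_a$ or $C_{a^k}$. The leaf is $C_{a^k}$ when $\tau$ is the first stage, and $C_a$ when $\tau$ is past the last stage. Choose $\tau_k$ such that
$$H(\tau_k,k)\text{ ends in }C_{a^k},\qquad H(\tau_k+1,k)\text{ ends in }C_a .$$
The stages after $\tau_k$ contribute equally to these two leaves. Hence
$$\text{on }H(\tau_k,k),\text{ the stages after }\tau_k\text{ contribute only literals of }C_a.\tag{4.1}$$

Stage $\tau_k$ of the main branch uses the pivot $A(k)$. So it is looping, and this pivot is an instance of some $A(\alpha n+\beta)$ with $\alpha\ge1$. Colour $k$ by $\alpha$, $\beta$ and the pass containing $\tau_k$. The number of colours is bounded. If $k_0>k$ have the same colour, then
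$$\tau_k-\tau_{k_0}=(k_0-k)/\alpha.\tag{4.2}$$

*The contradiction.* Consider the numbers $N-(c+2)^i$ for $1\le i\le R$, with $R$ a large constant and $N$ large in terms of $R$. By the pigeonhole principle, there are free numbers $k_0>k>l$ of one colour among them, such that $H(\tau_k,k)$ and $H(\tau_l,l)$ have the same live variables at stage $\tau_{k_0}$.

Both branches follow $I_a$ before that stage, so their earlier contributions agree. Hence
$$\text{on }H(\tau_k,k),\text{ the stages before }\tau_{k_0}\text{ contribute only literals of }C_{a^l}.\tag{4.3}$$

For $l\le j<k$, the literal $\vdash P_i(j)$ of $C_{a^k}$ belongs neither to $C_a$ nor to $C_{a^l}$. By (4.1) and (4.3), these $k-l$ literals are contributed by the stages $\tau_{k_0},\dots,\tau_k$. By (4.2),
$$k-l\le c\,(k_0-k+1)\le c\,(N-k).$$
But $N-l\ge(c+2)(N-k)$, so $k-l\ge(c+1)(N-k)$. This is a contradiction. □

*Remark.* Theorem 6 of [Con16] asserts the incompleteness of primitive recursive refutation schemata by means of a term whose value alternates between $\{\vdash B;\ B\vdash A;\ A\vdash\}$ and $\{\vdash A;\ A\vdash B;\ B\vdash\}$. With the resolvent defined there, that term does have a simple refutation schema. The tree
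$$\mathrm r\big(\mathrm r(X_1,X_2;B),\ \mathrm r(X_3,X_4;B);\ A\big)$$
refutes the first set for the tuple $(\vdash B;\ B\vdash A;\ A\vdash;\ A\vdash)$, and the second for $(\vdash A;\ \vdash A;\ A\vdash B;\ B\vdash)$. A symbol with eight clause variables can exchange the two tuples at each step. Theorem 2 supplies a counterexample for the language of Definition 5.

## 4.3 Proof Schemata

Let $F=P(0)\wedge Q(0)$ and $F'=Q(0)\wedge P(0)$. Define
$$\mathbf E(0)\equiv F,\quad \mathbf E(n+1)\equiv\neg\mathbf E(n),\qquad \mathbf E'(0)\equiv F',\quad \mathbf E'(n+1)\equiv\neg\mathbf E'(n).$$

**Theorem 3.** The sequent $\mathbf E(n)\vdash\mathbf E'(n)$ has a simple proof schema. No sequent schema with the same instances has a simple proof schema with only atomic cuts.

*Proof.* The sequent $\vdash(\mathbf E(n)\supset\mathbf E'(n))\wedge(\mathbf E'(n)\supset\mathbf E(n))$ is proved by one recursion, whose step case cuts on this formula. A further cut gives the first assertion.

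For the second, define a formal valuation $v$. All atoms and $F$ are true, $F'$ is false, and negation reverses the value. Call a formula schema *plain* if one of the following holds for all large $k$:

- its $k$-th instance is an atom;
- its $k$-th instance is $\neg^{k+j}H$, for a fixed integer $j$ and a fixed $H\in\{F,F'\}$.

A sequent schema is plain if its formulas are. It is *good* if, in addition, all its large instances are true under $v$. A sequent with the instances of $\mathbf E(n)\vdash\mathbf E'(n)$ is plain but not good. We show that every plain sequent with a simple proof schema with only atomic cuts is good.

An inference with a plain conclusion is a weakening, contraction, exchange, negation rule, *def* or atomic cut. Its premises are plain, and it preserves truth under $v$ in large instances. Axioms are good. It remains to treat calls $\boldsymbol\psi(\alpha n+\beta)$ with a plain end-sequent. We use induction on the order of definition.

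If the large instances of this end-sequent contain only atoms, they are valid and hence true under $v$. Otherwise $\alpha=1$. To see this, note that the number of leading negations of any formula schema is eventually linear in $k$, with slope in $\mathbb N$; this follows by induction on the formula definitions. The substitution $n\mapsto\alpha n+\beta$ multiplies the slope by $\alpha$, and here some resulting slope is $1$.

Thus $S_\psi$ is plain, and so is every sequent of $\psi_{\rm rec}$. The calls of earlier symbols in $\psi_{\rm rec}$ are good by the induction hypothesis. So, for large $k$, the truth of $S_\psi{\downarrow}k$ under $v$ implies that of $S_\psi{\downarrow}(k+1)$. Since $S_\psi$ contains a formula whose value alternates, it is true infinitely often. Hence it is good, and so is the end-sequent of the call. □

# 5 Complete Refutation and Cut-Elimination

We now prove the positive parts of the Main Theorem. Fix a proof schema $\varphi$, and choose $h$ as in Proposition 2. In Sections 5.1 and 5.2, let $\Theta=\Theta(\varphi)$, and let $(\mathcal G,b,\mathcal A)$ be a frame for $\Theta$.

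## 5.1 States

The refutation will unfold $\Theta$ one step at a time, resolving on atoms as they appear. Its clause variables hold partially assembled characteristic clauses. A finite state records which gates are needed to complete each of them. Finite control with registers that are never inspected is familiar from streaming transducers [AC10].

For $U\subseteq\mathcal G$, write $\bigotimes U$ for the product of its members, with $\bigotimes\varnothing=[\vdash]$.

**Definition 8** (Monomials). The *monomials* of a term built from clauses and gates are pairs $(C,U)$, defined as follows:

- $[C]$ has the monomial $(C,\varnothing)$, and a gate $g$ has the monomial $(\vdash,\{g\})$;
- $t\oplus u$ has the monomials of $t$ and those of $u$;
- $t\otimes u$ has the monomials $(C\circ C',U\cup U')$, for monomials $(C,U)$ of $t$ and $(C',U')$ of $u$.

**Lemma 6.**

1. If $(C,U)$ is a monomial of $t$, then $\{C{\downarrow}k\}\times|(\bigotimes U){\downarrow}k|\subseteq|t{\downarrow}k|$.
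2. An interpretation falsifies $t{\Downarrow}k$ if and only if it falsifies both $C{\Downarrow}k$ and $(\bigotimes U){\Downarrow}k$ for some monomial $(C,U)$ of $t$.

*Proof.* Use induction on $t$. For (1), when a gate is needed in both factors of a product, choose the same clause for it twice. For (2), a sum is falsified exactly when one summand is, and a product exactly when both factors are. □

**Definition 9** (State). A *state* is a pair $q=(V,\mathfrak F)$, where $V\in\mathrm{CL}^t(\mathcal A)$ and $\mathfrak F$ is a family of subsets of $\mathcal G$. It is *winning* if, for every $k$, every interpretation falsifying $V{\Downarrow}k$ falsifies $(\bigotimes U){\Downarrow}k$ for some $U\in\mathfrak F$.

There are finitely many states. We use one clause variable $X_U$ for each $U\subseteq\mathcal G$.

*Initial states.* For $V\in\mathrm{CL}^t(\mathcal A)$, let $q_V=(V,\mathfrak F_V)$. Here $U\in\mathfrak F_V$ if $\mathrm{nf}(\Theta)$ has a monomial $(C,U)$ with $C\subseteq V$. Choose one such $C$ as the initial value of $X_U$. For $U\notin\mathfrak F_V$, the initial value is $\vdash$. Call this tuple $\vec C_V$.

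*Transitions.* Let $\mathcal N=\mathcal A\setminus\{A[n\mapsto n+1]\mid A\in\mathcal A\}$. For $q=(V,\mathfrak F)$ and $D\in\mathrm{CL}^t(\mathcal N)$, define $\delta(q,D)=(V',\mathfrak F')$ as follows:

- $V'$ consists of $D$ and the literals of $V[n\mapsto n+1]$ whose atoms lie in $\mathcal A$;
- $U'\in\mathfrak F'$ if, for some $U\in\mathfrak F$, the term $(\bigotimes U)^+$ has a monomial $(C,U')$ with $C\subseteq V'$.

For each $U'\in\mathfrak F'$, choose one such pair $U,C$. The new value of $X_{U'}$ is then $X_U\circ C$. For $U'\notin\mathfrak F'$, it is $\vdash$. Call this tuple $\vec Y_{q,D}$.

**Lemma 7.** Every state reachable from an initial state is winning.

*Proof.* We use the following observation. Suppose that $V\in\mathrm{CL}^t(\mathcal A)$, that $C$ is a clause over $\mathcal A$, and that an interpretation falsifies both $V{\Downarrow}k$ and $C{\Downarrow}k$. Then $C\subseteq V$, since any other literal on $\mathcal A$ has its complement in $V$.

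By Proposition 2 and (3.1), every interpretation falsifies $\mathrm{nf}(\Theta){\Downarrow}k$. Lemma 6(2) and the observation show that each $q_V$ is winning.

Now let $q=(V,\mathfrak F)$ be winning, let $\delta(q,D)=(V',\mathfrak F')$, and let $I$ falsify $V'{\Downarrow}k$. The literals of $V[n\mapsto n+1]$ outside $V'$ are on distinct old atoms. By Lemma 5(1), we can change $I$ to falsify their $k$-th generic instances, without affecting $V'{\Downarrow}k$ or any $g{\Downarrow}k$ with $g\in\mathcal G$.

The resulting interpretation $I'$ falsifies $V{\Downarrow}(k+1)$. So, for some $U\in\mathfrak F$, it falsifies
$$\textstyle(\bigotimes U){\Downarrow}(k+1)=(\bigotimes U)^+{\Downarrow}k.$$
By Lemma 6(2), it falsifies $C{\Downarrow}k$ and $(\bigotimes U'){\Downarrow}k$ for some monomial $(C,U')$ of $(\bigotimes U)^+$. By the observation, $C\subseteq V'$, so $U'\in\mathfrak F'$. Since $I$ and $I'$ agree on the gates, $I$ also falsifies $(\bigotimes U'){\Downarrow}k$. □

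## 5.2 Refutation Schemata

**Theorem 4** (Completeness of refutation schemata). From a proof schema $\varphi$ as in Definition 4, one can compute a refutation schema for $\Theta(\varphi)$ as in Definition 5, without clause symbols. Its $N$-th instance has depth $O(N)$ and $O\big(N\cdot\mu(\Theta(\varphi){\downarrow}N)^c\big)$ distinct subdeductions, where $c$ depends only on $\varphi$.

*Proof. Construction.* Form one block with a symbol $\boldsymbol\rho_q$ for each reachable state $q=(V,\mathfrak F)$. The call with argument $m$ will treat the instance $m+h$. The step case is
$$\boldsymbol\rho_q(n+1;\vec X)\equiv\mathop{\mathrm{Res}}_{D\in\mathrm{CL}^t(\mathcal N)}\boldsymbol\rho_{\delta(q,D)}(n;\vec Y_{q,D}),\tag{5.1}$$
where $n+h$ is substituted for $n$ in all pivots and literals.

For the base case, let $\mathcal D$ consist of the atoms which occur in some $g{\Downarrow}h$, $g\in\mathcal G$, and are not of the form $A{\Downarrow}h$ with $A\in\mathcal A$. Let $D\in\mathrm{CL}^t(\mathcal D)$. By Lemma 5(2), the clause $(V{\Downarrow}h)\circ D$ has no complementary literals, so some interpretation falsifies it.

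This clause has a literal on every atom of the $g{\Downarrow}h$. Since $q$ is winning, there are therefore $U\in\mathfrak F$ and a clause
$$\textstyle E\in|(\bigotimes U){\Downarrow}h|\qquad\text{with}\qquad E\subseteq(V{\Downarrow}h)\circ D.$$
A finite search finds such a pair $U(q,D),E(q,D)$. Put
$$\boldsymbol\rho_q(0;\vec X)\equiv\mathop{\mathrm{Res}}_{D\in\mathrm{CL}^t(\mathcal D)}X_{U(q,D)}\circ E(q,D),\tag{5.2}$$
with all labels erased.

Finally, let
$$\sigma=\mathop{\mathrm{Res}}_{V\in\mathrm{CL}^t(\mathcal A)}\boldsymbol\rho_{q_V}(n;\vec C_V),$$
again with $n+h$ for $n$ in pivots and literals. For each $j<h$, find a refutation $\gamma_j$ of the unsatisfiable set $|\Theta{\downarrow}j|$. Define, in decreasing order of $j$,
$$\boldsymbol\sigma_j(0)\equiv\gamma_j,\qquad \boldsymbol\sigma_j(n+1)\equiv\begin{cases}\boldsymbol\sigma_{j+1}(n)&\text{if }j<h-1,\\ \sigma&\text{if }j=h-1.\end{cases}$$
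The required schema is $\boldsymbol\sigma_0(n)$. Its $N$-th instance is $\gamma_N$ for $N<h$, and $\sigma{\downarrow}(N-h)$ otherwise.

*Correctness.* Fix $N\ge h$ and put $\mathcal C=|\Theta{\downarrow}N|$. Let $q=(V,\mathfrak F)$ be reachable, and let $k=m+h$. Suppose that clauses $K$ and $\vec x$ satisfy, for all $U\in\mathfrak F$,
$$\textstyle V{\downarrow}k\subseteq K,\qquad x_U\subseteq K,\qquad \{x_U\}\times|(\bigotimes U){\downarrow}k|\subseteq\mathcal C.\tag{5.3}$$
We claim that $\boldsymbol\rho_q(m;\vec x)$ evaluates to a deduction from $\mathcal C$ with end-clause contained in $K$. The clause $K$ may contain complementary literals; this is what makes erasing the labels harmless.

For $m=0$, consider the leaf of (5.2) belonging to $D$. It is in $\mathcal C$ by the third condition. By the first two, it is contained in $K\circ D$, with labels erased. Apply Lemma 1(2).

For $m+1$, assume (5.3) at $k+1$. Fix $D\in\mathrm{CL}^t(\mathcal N)$, and put $\delta(q,D)=(V',\mathfrak F')$ and $K'=K\circ(D{\downarrow}k)$. Then
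$$V'{\downarrow}k\subseteq (V{\downarrow}(k+1))\circ(D{\downarrow}k)\subseteq K'.$$
For $U'\in\mathfrak F'$, the new value is $x'_{U'}=x_U\circ(C{\downarrow}k)$ with $C\subseteq V'$. Hence $x'_{U'}\subseteq K'$. By Lemma 6(1) and (3.1),
$$\textstyle\{x'_{U'}\}\times|(\bigotimes U'){\downarrow}k|\ \subseteq\ \{x_U\}\times|(\bigotimes U){\downarrow}(k+1)|\ \subseteq\ \mathcal C.$$
So the induction hypothesis applies to the call belonging to $D$, with the clause $K'$. Lemma 1(2) proves the claim.

In $\sigma{\downarrow}(N-h)$, the call belonging to $V$ satisfies (5.3) with $k=N$ and $K=V{\downarrow}N$, by Lemma 6(1). By Lemma 1(2), the final end-clause is empty.

*Size.* The depth is $O(N)$ by construction. Put $t_0=\mathrm{nf}(\Theta)$ and $t_{j+1}=t_j^+$. Thus $t_{j+1}$ arises from $t_j$ by substituting $n+1$ in its clauses and replacing each gate $g$ by $g^+$.

If $(C,U)$ is a monomial of $t_j$ and $(C',U')$ is one of $(\bigotimes U)^+$, then $(C[n\mapsto n+1]\circ C',U')$ is a monomial of $t_{j+1}$. By induction, in a call treating the instance $k$, each $x_U$ with $U\in\mathfrak F$ equals $C{\downarrow}k$ for a monomial $(C,U)$ of $t_{N-k}$. The other arguments are empty.

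The term $t_{N-k}$ has at most $\mu(t_{N-k}{\downarrow}k)=\mu(\Theta{\downarrow}N)$ monomials. With $c=2^{|\mathcal G|}$, there are therefore $O(N\mu(\Theta{\downarrow}N)^c)$ distinct calls. Each accounts for boundedly many nodes. □

The state can also be stored in arguments. Integer arguments for resolution symbols are considered in [Con16, Section 4.2], and clause symbols with clause arguments occur in [DLRW13].

**Corollary 1.** Extend Definition 5 by integer arguments and by the clause symbol
$$\mathbf G(0;X)\equiv\ \vdash,\qquad \mathbf G(n+1;X)\equiv\mathbf G(n;X)\circ X,$$
which may be applied to an integer variable. Then every $\Theta(\varphi)$ has a refutation schema without mutual recursion. Its integer arguments take the values $0$ and $1$, and recursive calls only copy them.

*Proof.* Replace the $\boldsymbol\rho_q$ by one symbol with an integer argument $y_Z$ for each set $Z$ of reachable states. The state $q$ is represented by $y_Z=1$ for $q\in Z$, and $y_Z=0$ otherwise.

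The pivots of (5.1) and (5.2) do not depend on $q$. In the call belonging to $D$, pass $y_{\{q\,\mid\,\delta(q,D)\in Z\}}$ as the new $y_Z$. Replace each clause argument or leaf $C_q$ by the union, over all $q$, of the expressions $\mathbf G(y_{\{q\}};C_q)$. Only the expression for the current state contributes, so the instances are unchanged. □

## 5.3 Cut-Free Schemata

Ceres would now attach proof projections to the leaves of the refutation. In general the result cannot be written as a proof schema. For $\varphi^*$ it contains $2^N$ different projections, whereas Lemma 2 allows only $O(N)$ subproofs.

We therefore construct the normal form directly. The construction adapts the purity and loop detection rules for regular schemata [ACP11, AP11]. Proposition 2 and Lemma 5 are what make it work for arbitrary slopes.

**Definition 10** (Generic validity). A sequent schema $S$ is *$h$-valid* if $S{\Downarrow}k$, formed with threshold $h$, is valid for every $k$. It is *generically valid* if it is $h$-valid for some $h$.

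**Lemma 8.** From $h$ and an $h$-valid sequent schema $S$, one can compute a cut-free proof schema of $S$ whose proof symbols form one block.

*Proof.* Take a frame $(\mathcal G,b,\mathcal A)$ for $S$. Call a sequent *reduced* if its formulas lie in $\mathcal G\cup\mathcal A$, and each side is listed in a fixed order without repetitions. There are finitely many reduced sequents.

The invertible forms of the propositional rules are derivable in **LK** without cut. To *decompose* a sequent schema, apply these rules backwards and unfold calls by *def*, until only gates and atom schemata remain. By invertibility and Lemma 3(2), decomposing an $h$-valid sequent gives $h$-valid leaves.

Decompose $S$. Up to contraction and exchange, the leaves are reduced. For each leaf $\Sigma$, introduce a proof symbol $\boldsymbol\psi_\Sigma$ with end-sequent $\Sigma$, and close the leaf by $\boldsymbol\psi_\Sigma(n)$.

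We define $\boldsymbol\psi_\Sigma$ for any $h$-valid reduced $\Sigma$. The sequent $\Sigma{\downarrow}0$ is valid, since it results from $\Sigma{\Downarrow}0$ by erasing labels. Take a cut-free proof of it as the base case.

For the step case, decompose $\Sigma[n\mapsto n+1]$, which is $h$-valid by Lemma 3(1). Each leaf $\Lambda$ consists of members of $\mathcal G\cup\mathcal A$ and of old atoms. There are two cases.

- If an old atom occurs on both sides, derive $\Lambda$ from an axiom by structural inferences.
- Otherwise, delete the old atoms and all repetitions, obtaining a reduced sequent $\Sigma'$. By Lemma 5(1), a countermodel of $\Sigma'{\Downarrow}k$ could be changed on the old atoms into a countermodel of $\Lambda{\Downarrow}k$. So $\Sigma'$ is $h$-valid. Derive $\Lambda$ from the call $\boldsymbol\psi_{\Sigma'}(n)$ by weakenings and exchanges.

Repeat this for each new symbol. The process stops because there are finitely many reduced sequents. □

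**Theorem 5** (Cut-elimination). Every proof schema as in Definition 4 can be effectively transformed into a cut-free proof schema with the same end-sequent, using one block of mutually recursive proof symbols. The $N$-th instance of the result has $O(N)$ distinct subproofs.

*Proof.* Combine Proposition 2, Lemma 8 and Lemma 2. □

Theorems 1–5 together give the Main Theorem. We also obtain a description of the provable sequents. It shows that mutual recursion, though needed for eliminating cuts, adds no theorems.

**Corollary 2.** For a sequent schema $S$, the following are equivalent:

1. $S$ has a proof schema;
2. $S$ is generically valid;
3. $S$ has a cut-free proof schema with one block of proof symbols;
4. $S$ has a simple proof schema.

*Proof.* Proposition 2 gives (1)⇒(2), Lemma 8 gives (2)⇒(3), and (4)⇒(1) is trivial.

For (3)⇒(4), first note that $H\vdash H$ has a simple proof schema for every formula schema $H$. Indeed, introduce one proof symbol for each formula symbol, in order of definition. In the step case, unfold both sides and expand the identity as usual.

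Let $\Sigma_1,\dots,\Sigma_m$ be the end-sequents of the block. Express each as the disjunction of its succedent formulas and its negated antecedent formulas. Let $J$ be the conjunction of these disjunctions. By identities and cuts, each $\Sigma_i$ is derivable from $\vdash J$.

Define one symbol $\boldsymbol\chi$ with end-sequent $\vdash J$. Its base case combines the given base cases. Its step case derives the $\Sigma_i$ from $\boldsymbol\chi(n)$, inserts them at the calls in the given step cases, and combines the conclusions into $\vdash J[n\mapsto n+1]$. In the proof of $S$, replace the calls in the same way. □

# 6 Examples

We return to the schemata met earlier. The first two outputs have been simplified by hand.

**Example 1** (A refutation). For $\Theta(\varphi^*)$, two states and one clause variable suffice. For $i\in\{0,1\}$, put $\boldsymbol\rho_i(0;X)\equiv X$ and
$$\boldsymbol\rho_i(n+1;X)\equiv\mathrm r\Big(\mathrm r\big(\boldsymbol\rho_i(n;X\circ(\vdash P_i(n),A(n))),\ \boldsymbol\rho_{1-i}(n;X\circ(A(n)\vdash P_i(n)));\ A(n)\big),\ (P_i(n)\vdash);\ P_i(n)\Big).$$
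By induction, the end-clause of $\boldsymbol\rho_i(k;X)$ is contained in $X$. The leaves of $\boldsymbol\rho_0(N;\vdash)$ are the clauses $C_a$ and unit clauses $P_i(k)\vdash$. Hence $\boldsymbol\rho_0(n;\vdash)$ is a refutation schema.

**Example 2** (A cut-free schema). For the sequent of Theorem 3, take symbols $\boldsymbol\psi_0$ and $\boldsymbol\psi_1$ with end-sequents $\mathbf E(n)\vdash\mathbf E'(n)$ and $\mathbf E'(n)\vdash\mathbf E(n)$. The base cases prove the commutativity of $\wedge$. Each step case calls the other symbol, applies the two negation rules, and ends with *def*.

**Example 3** (A valid but unprovable sequent). With $\mathbf W$ as in the Introduction, every instance of $\mathbf W(n)\vdash\mathbf W(2n)$ is valid. For $k\ge h$, the atom $P^1(k)$ occurs only on the left of the $k$-th generic instance. Making just this atom true falsifies that instance. By Corollary 2, the sequent has no proof schema. So generic validity in Lemma 8 cannot be replaced by validity.

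# 7 Conclusion

For propositional proof schemata with one parameter and linear indices, the saturation step of [Con16] is unnecessary. Characteristic term schemata can be refuted by recursive equations alone. Moreover, the language of proof schemata is closed under full cut-elimination once it admits mutual recursion. Both facts follow from the separation of slopes, which also characterizes the provable sequents.

### Further work

Our bounds concern the instances of a fixed schema. We have not optimized the number of states or proof symbols, and its exact dependence on the input remains to be determined.

The argument also relies on each sequent having a single parameter, and on the absence of quantifiers. It does not settle completeness for several parameters or for first-order schemata. For those cases one would need a replacement for Lemma 5, which is what permits a finite state to forget atoms.
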